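# Greedy heuristics for weighted stochastic matching: exact ratios and a matching-wise variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted stochastic matching on general graphs in the probe-and-commit model with patience constraints. Mukherjee and Subramanian showed that repeatedly probing an edge of largest expected weight is a $2/p_{min}^2$-approximation, and asked for the tight bound. We prove that the worst-case ratio is exactly $2p_{max}/p_{min}$. Ranking edges by $w_e\sqrt{p_e}$ lowers it to $2\sqrt{p_{max}/p_{min}}$, and no fixed ranking by weight and probability does better.

We then analyze a heuristic that probes part of a maximum weight matching in each round. If every binding patience value is at least $t$, its ratio is at most
$$\frac{2-p_{min}}{1-(1-p_{min})^{2t}},$$
which tends to $2-p_{min}$ as $t$ grows. For arbitrary patience values we obtain the ratio $1/(p_{min}+p_{min}(1-p_{min})^3)$. These bounds improve on the best known general ratio, about $2.53$, whenever $t\,p_{min}\ge 0.8$ or $p_{min}\ge 0.3$. They do not improve that constant over all instances.

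*Key words and phrases.* approximation algorithms, greedy heuristics, stochastic matching.

## 1. Introduction

An instance of weighted stochastic matching is a simple graph $G=(V,E)$ with weights $w_e>0$, probabilities $p_e\in(0,1]$ and integer patience values $t_v$. A hidden subgraph $H$ contains each edge $e$ independently with probability $p_e$. A strategy learns whether an edge is in $H$ by *probing* it. It may probe only edges whose endpoints are unmatched, it must keep every edge that it finds present, and it may make at most $t_v$ probes at a vertex $v$.

An algorithm is *$\rho$-approximate* if its expected weight is at least $1/\rho$ times that of an optimal adaptive strategy. We write $p_{min}$ and $p_{max}$ for the smallest and largest edge probabilities.

The heuristic **GRD-EW** always probes an available edge maximizing $w_ep_e$. The main theorem of Mukherjee and Subramanian [12] states that it is $2/p_{min}^2$-approximate. They also give instances, with $p_{min}\to0$, on which its ratio is nearly $2/p_{min}$, and they leave the gap open. We close it in Section 3.

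**Theorem 1.** ***GRD-EW** is $2p_{max}/p_{min}$-approximate, and hence $2/p_{min}$-approximate. For every fixed pair $0<p_{min}\le p_{max}\le1$, the factor $2p_{max}/p_{min}$ is best possible for this heuristic.*

Call $(w_e,p_e)$ the *type* of $e$. A *priority rule* fixes a linear order on types and, while any edge is available, probes one of highest type. Let **GRD-SQ** be the heuristic that always probes an available edge maximizing $w_e\sqrt{p_e}$.

**Theorem 2.** ***GRD-SQ** is $2\sqrt{p_{max}/p_{min}}$-approximate. For every fixed pair $0<p_{min}<p_{max}\le 1$, no priority rule has a smaller worst-case ratio.*

To go below $2$, one must therefore look at more than one edge at a time. In Section 4 we study a matching-wise heuristic, **GRD-MW**. In each round it computes a maximum weight matching and probes a random part of it, chosen so that every edge of the matching succeeds with the same probability. Let $d_v$ be the degree of $v$ and put
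$$t_{min}=\min\{t_v: 0<t_v<d_v\},$$
with $t_{min}=\infty$ if there is no such vertex.

**Theorem 3.** ***GRD-MW** is a randomized polynomial-time algorithm with approximation ratio at most*
$$\frac{2-p_{min}}{1-(1-p_{min})^{2t_{min}}}.$$
*For $t_{min}=\infty$ the bound is $2-p_{min}$.*

For $t_{min}=1$ this is the known bound $1/p_{min}$. Section 5 improves on it without any assumption on patience.

**Theorem 4.** *For arbitrary patience values, there is a randomized polynomial-time algorithm that uses two rounds of probes and has approximation ratio at most*
$$\frac{1}{p_{min}+p_{min}(1-p_{min})^3}.$$

The best earlier bounds that we know for general graphs with patience are $1/0.395\approx2.53$ and $1/p_{min}$. The new bounds compare with them as follows.

- Theorem 3 is below $2.53$ whenever $t_{min}p_{min}\ge0.8$. It is below $2$ whenever $t_{min}\ge\frac{1}{2p_{min}}\ln\frac{2}{p_{min}}$, and also when $t_{min}\ge2$ and $p_{min}\ge0.36$.
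- Theorem 4 is below $2.53$ for $p_{min}\ge0.3$, and below $2$ for $p_{min}\ge0.42$.
- For $p_{min}<1$, Theorem 4 is strictly below $1/p_{min}$, and so is Theorem 3 if $t_{min}\ge2$.

The table gives some values, with the new bounds rounded up.

| $p_{min}$ | bound of [12] | $\min\{2.53,\,1/p_{min}\}$ | Thm 4 | Thm 3, $t_{min}=2$ | Thm 3, $t_{min}=4$ |
|---|---|---|---|---|---|
| 0.3 | 22.22 | 2.53 | 2.49 | 2.24 | 1.81 |
| 0.5 | 8 | 2 | 1.78 | 1.60 | 1.51 |
| 0.7 | 4.08 | 1.43 | 1.40 | 1.32 | 1.31 |

We do not obtain a constant below $2.53$ that holds for every instance.

### 1.1. Motivation

The model was proposed for kidney exchange and online dating [6]. A probe is a crossmatch test or a date, and patience limits how many of these a participant can undergo. Probes take time, so it is useful to make many of them in parallel. **GRD-MW** does this, and its analysis gives a guarantee after any number of rounds. A lower bound on the probabilities is natural when preliminary screening removes unlikely pairs.

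### 1.2. Related Work

Chen et al. [6] introduced the problem and showed that the greedy heuristic is $4$-approximate on unweighted instances. Adamczyk [1] improved this to $2$.

For weighted general graphs, LP rounding has given the ratios $4$ (Bansal et al. [3]), $3.709$ (Adamczyk, Grandoni and Mukherjee [2]), $3.224$ (Baveja et al. [4]), $1/0.382$ (Brubach et al. [5]) and $1/0.395$ (Pollner et al. [13]). As noted in [7], the last two results assume that all patience values are at least $2$.

Better constants are known in special cases. Derakhshan, Ghasemi and MacRury [7] obtain about $1/0.58$ for bipartite graphs. For general graphs without patience constraints, Fu et al. [9] obtain $15/8$ and MacRury and Ma [11] about $1.87$, both against the stronger benchmark of a maximum weight matching of $H$. Against the adaptive benchmark, $2-p_{min}$ improves on these last two bounds for $p_{min}\ge0.14$.

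Several of our ingredients come from this literature. Simulating the optimum with fake probes, and giving up its last probe at a vertex, are ideas from [6, 1] that are also used in [12]. Probing a matching in each round is considered in [6, 3]. The bound $1/p_{min}$, obtained by probing a single maximum weight matching, is implicit in [2]. Randomly suppressing probes, known as attenuation, is used in [2, 5, 13].

Our analysis differs from those of [1, 12] in that the simulated optimum is told the true outcomes of the heuristic's probes. In Section 4 we combine this coupling with an exchange argument for a whole matching.

## 2. Preliminaries

For $F\subseteq E$, let $w(F)=\sum_{e\in F}w_e$. We write $opt(I)$ for the expected weight of an optimal strategy on an instance $I$.

### 2.1. Convention: residual instances

A probed edge is deleted. A vertex is deleted when it is matched or when its patience is zero, including at the start. The remaining edges are *available*. After a probe, $I_L$ denotes the remaining instance if the probe succeeded, and $I_R$ the remaining instance if it failed. The parameters $p_{min}$, $p_{max}$ and $t_{min}$ always refer to the original input.

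### 2.2. Decision trees and transcripts

We may take an optimal strategy to be deterministic and view it as a decision tree. Its *transcript* on $H$ is the sequence of its probes and their outcomes. A given transcript occurs exactly when the edges listed in it have the listed states. This gives the following.

**Observation 1.** *Conditioned on the transcript of a deterministic strategy, the edges that it has not probed are present independently with their original probabilities.*

### 2.3. Simulating a strategy

**Lemma 1.** *Suppose that a set $P$ of disjoint edges, chosen independently of $H$, is probed and leaves an instance $I'$. Let $T$ be a deterministic strategy for the original instance, run on the same $H$. Label each probe of $T$ real or fake, using only $P$, the states of its edges, and the earlier steps of $T$. If the real probes always use edges of $I'$ and respect its patience values, then*
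$$\mathbb E\,opt(I')\ \ge\ \mathbb E[\text{total weight of the successful real probes of }T].$$

**Proof:** Fix $P$ and the states of its edges, and follow $T$ on $I'$. Carry out the real probes. Answer a fake probe of $f$ with the known state of $f$ if $f\in P$, and with a fresh coin of bias $p_f$ otherwise.

Since $T$ probes no edge twice, these answers have the same conditional distribution as answers read from $H$. The matching built is at all times a subset of the matching of $T$, so every real probe has unmatched endpoints. We therefore have a valid strategy for $I'$. Averaging over $P$ and its states proves the lemma. ∎

## 3. Edge-wise greedy heuristics

We treat **GRD-EW** and **GRD-SQ** together, as the cases $\gamma=1$ and $\gamma=1/2$ of the following algorithm.

**Algorithm 1** $Gr_\gamma$, for $0\le\gamma\le1$:

1. Choose an available edge $e$ maximizing $w_ep_e^{\gamma}$. If there is none, stop.
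2. Probe $e$, update the instance, and return to Step 1.

The analysis rests on two lemmas, proved at the end of this section. The first bounds what a single probe costs the optimum. The second supplies matching examples.

**Lemma 2.** *Let $e$ be an available edge of $I$, and let $\lambda$ be the maximum of $\max\{p_e,p_f\}\,w_f$ over all available edges $f$. If $e$ is probed, then*
$$opt(I)\le p_e\,opt(I_L)+(1-p_e)\,opt(I_R)+2\lambda .$$

**Lemma 3.** *Let $(w_1,p_1)$ and $(w_2,p_2)$ be distinct types. Suppose that a heuristic probes an edge of the first type whenever one is available. Then its worst-case ratio on instances with exactly these two types is at least*
$$2\max\left\{\frac{w_2}{w_1},\ \frac{p_2w_2}{p_1w_1}\right\}.$$

**Theorem 5.** *Fix $0<p_{min}\le p_{max}\le 1$ and let $R=p_{max}/p_{min}$. The worst-case ratio of $Gr_\gamma$ is exactly $\rho=2R^{\max\{\gamma,1-\gamma\}}$.*

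**Proof:** Let $e$ be the edge chosen on a residual instance $I$. Every available edge $f$ has $w_f\le w_e(p_e/p_f)^\gamma$. Hence
$$p_ew_f\le R^{\gamma}p_ew_e\qquad\text{and}\qquad p_fw_f\le R^{1-\gamma}p_ew_e,$$
so $2\lambda\le\rho\,p_ew_e$.

Write $Gr(I)$ for the expected weight obtained on $I$. We use induction on the number of edges, the empty graph being trivial. By Lemma 2,
$$opt(I)\le\rho\,\big[p_e\,Gr(I_L)+(1-p_e)\,Gr(I_R)+p_ew_e\big]=\rho\,Gr(I).$$

For the lower bound, put $a=p_{min}$ and $b=p_{max}$, and let $\epsilon>0$. The heuristic strictly prefers the type $((1+\epsilon)b^{-\gamma},b)$ to $(a^{-\gamma},a)$, so by Lemma 3 its ratio is at least $2R^\gamma/(1+\epsilon)$. It also strictly prefers $((1+\epsilon)a^{-\gamma},a)$ to $(b^{-\gamma},b)$, which gives $2R^{1-\gamma}/(1+\epsilon)$. Let $\epsilon\to0$. ∎

**Proof of Theorems 1 and 2:** Theorem 5 gives everything except the claim about arbitrary priority rules. With $a=p_{min}<b=p_{max}$, consider the types $(a^{-1/2},a)$ and $(b^{-1/2},b)$. If a rule prefers the second, the first term in Lemma 3 gives the ratio $2\sqrt{b/a}$. If it prefers the first, the second term gives the same value. ∎

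Lemma 2 also settles the conjecture that closes [12]. On an unweighted instance, the heuristic $GRD_k$ of that paper works in phases. For a vertex $u$, consider probing its most probable available edges, up to $\min\{k,t_u\}$ of them, until one succeeds. Let $m_u$ be the probability of a success. A phase makes these probes at a vertex maximizing $m_u$. The conjecture is that the ratio is bounded for each fixed $k$.

**Corollary 1.** *$GRD_k$ is $2k$-approximate on unweighted instances.*

**Proof:** Let $p^*$ be the largest probability of an available edge at the start of a phase. The chosen vertex has $m_u\ge p^*$. The phase makes at most $k$ probes, each with $\lambda\le p^*$. By Lemma 2 it lowers $opt$ by at most $2kp^*\le2k\,m_u$ in expectation, while its expected gain is $m_u$. Induction on the number of edges completes the proof. ∎

### 3.1. Proof of Lemma 2

Let $e=\alpha\beta$, and run a deterministic optimal strategy $T$ for $I$ on $H$. For $u\in\{\alpha,\beta\}$, call a probe of an edge other than $e$ *final at $u$* if it is the $t_u$-th probe at $u$ and $e$ has not been probed before it. Define the following events.

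- $A$: the strategy $T$ probes $e$.
- $B_u$: it makes a probe that is final at $u$.
- $C_u$: without having probed $e$, it matches $u$ through another edge, by a probe that is not final at $u$.

No probe at $u$ can follow the probe described in $B_u$ or in $C_u$. Thus $A$, $B_u$ and $C_u$ are pairwise disjoint, and
$$\mathbf{Pr}(A)+\mathbf{Pr}(B_u)+\mathbf{Pr}(C_u)\le1. \tag{1}$$

We apply Lemma 1 with $P=\{e\}$. If $e\in H$, the fake probes are all probes at $\alpha$ or $\beta$, and the remaining probes are valid for $I_L$. If $e\notin H$, the fake probes are the probe of $e$ and the final probes. The remaining probes are then valid for $I_R$: if $T$ makes $t_u$ probes at $u$, either one of them is $e$ or the last is final, so at most $t_u-1$ are real.

It remains to bound the expected weight of the successful fake probes. If $e\in H$ and $T$ matches $u$ through another edge, then $T$ cannot have probed $e$ earlier. So every successful fake probe falls under one of three cases.

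1. It is the probe of $e$. The expected contribution is $p_ew_e\mathbf{Pr}(A)\le\lambda\mathbf{Pr}(A)$.
2. It is final at some $u\in\{\alpha,\beta\}$. Finality is determined before the outcome of the probe is seen, so the expected contribution is at most $\mathbf{Pr}(B_u)\max_fp_fw_f\le\lambda\mathbf{Pr}(B_u)$.
3. It is the probe described in $C_u$ for some $u$, and $e\in H$. On $C_u$ the edge $e$ is never probed, so Observation 1 gives $\mathbf{Pr}(C_u,\ e\in H)=p_e\mathbf{Pr}(C_u)$. The expected contribution is at most $p_e\mathbf{Pr}(C_u)\max_fw_f\le\lambda\mathbf{Pr}(C_u)$.

Summing over $u\in\{\alpha,\beta\}$ and using (1), the total is at most $2\lambda$. The successful real probes therefore have expected weight at least $opt(I)-2\lambda$, and Lemma 1 finishes the proof. ∎

### 3.2. Proof of Lemma 3

Take a path of three edges with all patience values equal to $1$. Give the middle edge the first type and the outer edges the second. The heuristic obtains $p_1w_1$, while probing the outer edges gives $2p_2w_2$.

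Next take $K_{n,n}$ with edges of the first type. Attach $n$ pendant edges of the second type to each of its vertices, and set $t_v=d_v$ everywhere. Probing only pendant edges gives
$$2nw_2\big(1-(1-p_2)^n\big)=(2-o(1))\,nw_2 .$$

The heuristic first builds a maximal matching of $H\cap K_{n,n}$. Suppose that this leaves $s$ vertices unmatched on each side. No edge of $H$ joins these two sets, so for $m=\lceil\sqrt n\,\rceil$,
$$\mathbf{Pr}(s\ge m)\le n^{2m}(1-p_1)^{m^2}=o(1).$$
Hence $\mathbb E s=o(n)$, and the heuristic obtains at most $nw_1+2w_2\,\mathbb Es=(1+o(1))\,nw_1$. Letting $n\to\infty$ gives the bound $2w_2/w_1$. ∎

## 4. A matching-wise greedy variant

In this section and the next, $q=p_{min}$.

**Algorithm 2** **GRD-MW**. Repeat the following *round* while an edge is available:

1. Compute a matching $M$ of available edges maximizing $w(M)$, breaking ties by a fixed rule.
2. Select each $e\in M$ independently with probability $q/p_e$.
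3. Probe the selected edges and update the instance.

The edges of $M$ are matched independently, each with probability exactly $q$. A round therefore gains $q\,w(M)$ in expectation.

A round that selects no edge changes nothing. So we may condition Step 2 on a nonempty selection without changing the distribution of the output. To do so, order $M$ and let $s_1,s_2,\dots$ be the selection probabilities. Draw the first selected index $i$ with probability proportional to $s_i\prod_{j<i}(1-s_j)$, and select the later edges independently. This implementation needs at most $|E|$ maximum weight matching computations [8]. We analyze the algorithm as displayed.

Let $opt_\infty(G)$ be the optimal expected weight on $G$ when patience is ignored. The main step is the following lemma, proved in Section 4.1.

**Lemma 4.** *Let all edge probabilities in $G$ be at least $q$, and ignore patience. Suppose that one round uses the maximum weight matching $M$ and leaves the graph $G'$. Then*
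$$\mathbb E\,opt_\infty(G')\ \ge\ (1-q)\big(opt_\infty(G)-q\,w(M)\big).$$

**Proof of Theorem 3:** Let $A_r(G)$ be the expected weight gained in the first $r$ rounds when patience is ignored. Define $a_0=0$ and $a_r=q+(1-q)^2a_{r-1}$, so that
$$a_r=q\sum_{j=0}^{r-1}(1-q)^{2j}=\frac{1-(1-q)^{2r}}{2-q}\le1\qquad(r\ge1).$$

We show by induction on $r$ that $A_r(G)\ge a_r\,opt_\infty(G)$ for every $G$ whose probabilities are at least $q$. The case $r=0$ is trivial. For $r\ge1$, the inductive hypothesis and Lemma 4 give
$$\begin{aligned}
A_r(G)&=q\,w(M)+\mathbb E\,A_{r-1}(G')\\
&\ge q\,w(M)+a_{r-1}(1-q)\big(opt_\infty(G)-q\,w(M)\big)\\
&=q\big(1-a_{r-1}(1-q)\big)\,w(M)+a_{r-1}(1-q)\,opt_\infty(G).
\end{aligned}$$
The coefficient of $w(M)$ is nonnegative. Also $w(M)\ge opt_\infty(G)$, because every strategy outputs a matching of $G$. Hence
$$A_r(G)\ge\big(q+(1-q)^2a_{r-1}\big)\,opt_\infty(G)=a_r\,opt_\infty(G).$$

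Now restore the patience constraints. A round makes at most one probe at each vertex. So a vertex with $t_v\ge t_{min}$ has positive patience at the start of each of the first $t_{min}$ rounds. Every other vertex has $t_v\ge d_v$, and can exhaust its patience only when it has no edges left.

The first $t_{min}$ rounds are therefore unaffected by patience, and they gain at least $a_{t_{min}}\,opt_\infty(G)\ge a_{t_{min}}\,opt(I)$. If $t_{min}=\infty$, let $r\to\infty$. ∎

### 4.1. Proof of Lemma 4

A round harms the optimum in two ways: it deletes the edges it probes, and it deletes the vertices it matches. The idea is that each edge of $M$ is charged for only one of these, according to whether the optimum probes it.

Let $T$ be a deterministic strategy attaining $opt_\infty(G)$. Run it on the same $H$ as the round, and let $M^*$ be its output. Define the following sets, all determined by the transcript of $T$.

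- $J$ is the set of edges of $M$ that $T$ probes, and $K=M\setminus J$.
- $S=M^*\cap M$ and $F=M^*\setminus M$.
- $F_2$ is the set of edges of $F$ with both endpoints covered by $K$.

The edges of $F_2$ are pairwise disjoint and lie within the vertices covered by $K$, which $J$ avoids. So $J\cup F_2$ is a matching. Since $M$ has maximum weight,
$$w(J)+w(F_2)\le w(M). \tag{2}$$

For $e\in M$ we have $\mathbf{Pr}(e\in S)=p_e\mathbf{Pr}(e\in J)$. Consequently
$$\mathbb E\sum_{e\in S}\frac{q}{p_e}\,w_e=q\,\mathbb E\,w(J)\qquad\text{and}\qquad \mathbb E\,w(S)\ge q\,\mathbb E\,w(J). \tag{3}$$

Apply Lemma 1 with $P$ the set of selected edges, labelling a probe real exactly when its edge lies in $G'$. This gives
$$\mathbb E\,opt_\infty(G')\ge\mathbb E\,w\big(M^*\cap E(G')\big). \tag{4}$$

Condition on the transcript of $T$, which is independent of the selection coins. An edge $e\in S$ lies in $G'$ exactly when it is not selected. This has probability $1-q/p_e$.

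An edge $f\in F$ lies in $G'$ exactly when the round matches neither of its endpoints. There are three cases for an endpoint $u$.

1. If $M$ does not cover $u$, the round cannot match $u$.
2. Suppose that $u$ is covered by $e\in J$. Since $T$ probed $e$ but matched $u$ through $f\ne e$, the edge $e$ is absent from $H$. Again the round cannot match $u$.
3. If $u$ is covered by $e\in K$, then by Observation 1 the round matches $u$ with probability $(q/p_e)\,p_e=q$.

For $f\in F_2$, the two edges of $K$ that cover its endpoints are distinct, and they are matched independently. So an edge of $F_2$ lies in $G'$ with probability $(1-q)^2=(1-q)-q(1-q)$. Any other edge of $F$ lies in $G'$ with probability at least $1-q$.

We now average over transcripts. Using (3), (4) and $\mathbb E\,w(S)+\mathbb E\,w(F)=opt_\infty(G)$, we get
$$\begin{aligned}
\mathbb E\,opt_\infty(G')&\ge \mathbb E\,w(S)-q\,\mathbb E\,w(J)+(1-q)\,\mathbb E\,w(F)-q(1-q)\,\mathbb E\,w(F_2)\\
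&=(1-q)\,opt_\infty(G)+q\,\mathbb E\,w(S)-q\,\mathbb E\,w(J)-q(1-q)\,\mathbb E\,w(F_2)\\
&\ge(1-q)\,opt_\infty(G)-q(1-q)\,\mathbb E\big[w(J)+w(F_2)\big].
\end{aligned}$$
Inequality (2) completes the proof. ∎

## 5. A two-round variant for arbitrary patience

One round of **GRD-MW** may use up all vertices of patience $1$. To prevent this, we draw the matching from a linear program that limits how often these vertices are probed. It is a variant of the standard relaxation of [3].

Let $U=\{u:t_u=1\}$, and let $E_i$ be the set of edges with exactly $i$ endpoints in $U$. For $y\in[0,1]^E$, define
$$z_e=p_ey_e\quad(e\in E_0\cup E_1),\qquad z_e=y_e\quad(e\in E_2).$$
Let $\mathcal P(G)$ be the convex hull of the incidence vectors of the matchings of $G$. The program is
$$\max\ \sum_ew_ep_ey_e\quad\text{subject to}\quad y\in[0,1]^E,\quad z\in\mathcal P(G),\quad\sum_{e\ni u}y_e\le1\ \ (u\in U). \tag{5}$$

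Linear optimization over $\mathcal P(G)$ takes polynomial time [8]. By the equivalence of optimization and separation and the algorithmic form of Carathéodory's theorem [10], we can solve (5) and write $z$ as a convex combination of matchings in polynomial time.

Put $c=q+q(1-q)^3$. Then $c\ge q$ and
$$1-c=(1-q)\big(1-q(1-q)^2\big)\ge(1-q)^2. \tag{6}$$

**Algorithm 3:**

1. Solve (5). Draw independent matchings $M$ and $M'$, each containing every edge $e$ with probability $z_e$.
2. Probe each $e\in M$ independently, with probability $q/p_e$ if $e\in E_0\cup E_1$ and with probability $c$ if $e\in E_2$.
3. Probe every edge of $M'$ that is still available.

**Lemma 5.** *Every edge of $E_0\cup E_1$ is available after Step 2 with probability at least $(1-q)^3$.*

**Proof of Theorem 4:** First let $y_e$ be the probability that an optimal strategy probes $e$. A probed edge of $E_2$ is the only probe at either of its endpoints. So the matched edges together with the probed edges of $E_2$ form a matching, and this matching contains each $e$ with probability $z_e$. The constraints at $U$ hold because these vertices have patience $1$. Thus $y$ is feasible, and the value of (5) is at least $opt(I)$.

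Now let $y$ be the solution used by Algorithm 3. An edge of $E_2$ is probed in Step 2 with probability $c\,y_e$. By Lemma 5 and the independence of $M'$, any other edge is probed with total probability at least
$$q\,y_e+p_ey_e(1-q)^3\ge c\,y_e .$$
The decision to probe an edge is independent of its state. The expected weight is therefore at least $c\sum_ew_ep_ey_e\ge c\cdot opt(I)$. ∎

### 5.1. Proof of Lemma 5

Given $M$, Step 2 treats the edges of $M$ independently. A vertex outside $U$ is matched with probability at most $q$, and keeps positive patience if it is not matched.

Let $e\in E_0$. If $e\notin M$, it remains available with probability at least $(1-q)^2$. If $e\in M$, it remains available with probability $1-q/p_e$. Overall it is available with probability at least
$$(1-q)^2\Big(1-z_e+z_e\big(1-\tfrac{q}{p_e}\big)\Big)=(1-q)^2(1-q\,y_e)\ge(1-q)^3 .$$

Let $e=uv\in E_1$ with $u\in U$. It remains available if $u$ is not probed and $v$ is not matched. The vertex $u$ is probed with probability at most $c\sum_{f\ni u}y_f\le c$.

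Condition on $M$ and on $u$ not being probed. If $e\in M$, then $v$ is not matched. Otherwise the edge of $M$ at $v$, if there is one, does not contain $u$, and it is matched with probability $q$. Hence $e$ is available with probability at least $(1-c)(1-q)$, which is at least $(1-q)^3$ by (6). ∎

## 6. Remarks

- Theorem 1 closes the gap left in [12], and Corollary 1 proves the conjecture made there with $g(k)=2k$.
- The proof of Theorem 3 shows that the first $r\le t_{min}$ rounds of Algorithm 2 already obtain a fraction $\big(1-(1-p_{min})^{2r}\big)/(2-p_{min})$ of the optimum. This holds even against a strategy with unlimited patience and unlimited rounds on the same available edges.
- We do not claim that the bounds of Theorems 3 and 4 are tight. In particular, we do not know the exact ratio of **GRD-MW** when patience is unlimited.
- Is the ratio $2-p_{min}$ achievable in polynomial time for arbitrary patience values? Our argument does not show this, because Lemma 4 does not account for the patience spent on failed probes.
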